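# STABLE NONCONVERGENCE OF THE POLAK–RIBIÈRE ALGORITHM WITH GLOBAL LINE SEARCH IN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Polak–Ribière conjugate gradient algorithm without restarts and with global minimization along each ray. We show that its failure to converge can be stable under perturbations. For every embedding dimension and every sufficiently large number of objects, there is a nonempty open set of weights, dissimilarities and initial configurations for which the gradient of *STRESS* stays bounded away from zero along the iterates. This set contains problems with unit weights and Euclidean data. In eight or more variables the algorithm also fails on an open set of coercive polynomials and starting points, even when sufficiently small errors are made in every gradient and every line search.

**Key words:** multidimensional scaling, conjugate gradients, global convergence, stable counterexample.

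**1. Introduction.** In multidimensional scaling (MDS), $n$ objects with dissimilarities $\delta_{ij}>0$ are represented by points $x_1,\dots,x_n\in R^m$. The configuration $X=(x_1,\dots,x_n)$ is chosen to minimize the *STRESS* function

$$f(X)=\sum_{i<j}w_{ij}\big(|x_i-x_j|-\delta_{ij}\big)^2,\qquad w_{ij}>0. \tag{1}$$

Žilinskas (1996) proposed to fix $x_1=0$ and to apply the algorithm of Polak and Ribière (1969) and Polyak (1969):

$$
\begin{gathered}
X^{k+1}=X^k+\alpha_kS^k,\qquad \alpha_k\in\operatorname*{argmin}_{\alpha>0}f(X^k+\alpha S^k),\qquad G^k=-\nabla f(X^k),\\
S^0=G^0,\qquad S^k=G^k+\beta_kS^{k-1},\qquad \beta_k=\frac{(G^k,G^k-G^{k-1})}{|G^{k-1}|^2}.
\end{gathered}\tag{2}
$$

Extending a result of de Leeuw (1984), he showed that the iterates never hit a point of nondifferentiability. He also stated that they converge quadratically to a local minimum, by an argument that concerns only a neighbourhood of the minimum. It is known that fast local convergence can be lost without restarts (Crowder and Wolfe, 1972; Powell, 1976). We study the prior question: does (2) approach a stationary point at all, at least for almost all data and almost all starting points?

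Powell (1984) constructed twice continuously differentiable functions on which the Polak–Ribière gradients stay away from zero. His steps end at local minimizers along the lines, and in three variables at the first such minimizers. Replacing $\beta_k$ by $\max(\beta_k,0)$ restores convergence under standard smoothness and line search assumptions (Gilbert and Nocedal, 1992). Further counterexamples for conjugate gradient and quasi-Newton methods are given by Dai *et al.* (1999), Mascarenhas (2004), Dai (2013) and Diao (2026). These constructions fit a function to one prescribed sequence of iterates. To our knowledge they leave open whether a random starting point, or a small random change of the function, removes the failure of (2).

We prove that neither does. Theorem 1 gives, for $N\ge8$, an open set of functions on $R^N$ and an open set of starting points on which (2) fails, even with small errors at every step. Theorem 2 gives an open set of MDS problems and initial configurations on which (2) fails, for every $m$ and all large $n$. The open sets may be small, and we make no claim about the frequency of failure in practice. The global line search is essential in Theorem 1, as explained at the end of Section 3.

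From Powell (1984) we take the idea of iterates which move back and forth near one line while $|S^k|\to\infty$. This requires several minima along the search line to have ever more nearly equal values, and a fixed order of visits cannot correct an error in those values. In our construction the order is not fixed. The line search selects the lowest minimum ahead, and its selections correct the errors. A similar principle keeps the remainders bounded in expansions to a noninteger base (Rényi, 1957).

**2. A recurrence for seven minima on a line.** Let $t_{-3}<\dots<t_3$ be real numbers, and let $\Gamma=(\Gamma_{jl})$, $-3\le j,l\le3$, be a positive definite matrix. Put

$$K_{jl}=(t_l-t_j)\Gamma_{jl},\qquad q_{jl}=1-\Gamma_{jl}/\Gamma_{ll}.$$

Later the $t_j$ will be the positions of seven minima along a line, which we call *wells*, and $\Gamma$ will be the Gram matrix of the gradients there.

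A *state* $(j,s,v,h)$ consists of a well $j$, a direction $s=\pm1$, a scale $v>0$ and a vector of heights $h\in R^7$. A well $l$ is *eligible* if $s(t_l-t_j)\ge0$. Given a tolerance $\eta_0$, an eligible well is *admissible* if its height exceeds the least eligible height by at most $\eta_0v$. A step selects any admissible $l$ and passes to the state $(l,\bar s,\bar v,\bar h)$, where

$$\bar s=s\operatorname{sign}q_{jl},\qquad \bar v=\frac{(1+\zeta)v}{|q_{jl}|},\qquad \bar h_i=h_i-\bar v\Big(\frac{\bar sK_{li}}{\Gamma_{ll}}+\zeta_i\Big). \tag{3}$$

The errors $\zeta,\zeta_i\in[-\eta_0,\eta_0]$ are arbitrary at every step.

**Lemma 1.** *There exist $t_j$, $\Gamma$, constants $\eta_0,C>0$ and a nonempty open set $\Omega\subset R^7$ such that $\Gamma_{jj}\ge1$, $q_{-3,1}>0$, and every trajectory starting at $(-3,1,v_0,h)$ with $h\in v_0\Omega$ has the following properties.*

1. *The current well is never admissible, and $q_{jl}\ne0$ at every step.*
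2. *Always $\max_ih_i-\min_ih_i\le Cv$, and $\sum_kv_k\le Cv_0$.*
3. *The first selected well is $1$, and each of the wells $3$ and $-3$ is selected infinitely often.*

*Proof.* We choose a large number $W$, then a small $\varepsilon$, and finally a small $\eta_0$.

*The data.* Put $T=1000W$ and

$$t_0=0,\quad t_1=T-5,\quad t_2=T-2,\quad t_3=T,\quad t_{-j}=-t_j,$$
$$a=(a_{-3},\dots,a_3)=(24,20,14,12,10,4,0).$$

Define a skew-symmetric matrix $K^0$ by $K^0_{jl}=a_j-a_l$, except for the entries

$$K^0_{12}=K^0_{-2,-1}=9,\qquad K^0_{0l}=12\operatorname{sign}l$$

and their transposes. Let $u_0=W/12$, $u_{\pm1}=3$, $u_{\pm2}=1$, and set

$$\Gamma_{33}=\Gamma_{-3,-3}=1,\qquad \Gamma_{jj}=\frac1{\varepsilon u_j}\quad(|j|\le2),\qquad \Gamma_{jl}=\frac{K^0_{jl}}{t_l-t_j}+\varepsilon E_{jl}\quad(j\ne l).$$

The symmetric matrix $E$ does not depend on $\varepsilon$. It has the entries

$$E_{j3}=b_+-u_j,\qquad E_{-j,-3}=b_--u_j\qquad(j=1,2),\qquad b_++b_-=10.$$

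The number $b_+-b_-$ and the five entries $E_{-3,0}$, $E_{-3,1}$, $E_{-3,2}$, $E_{3,-1}$, $E_{3,-2}$ are chosen below. The remaining entries vanish. Since $\Gamma_{-3,3}=12/T<1$, the matrix $\Gamma$ is positive definite for small $\varepsilon$. Apart from $E$, the data are symmetric under $j\mapsto-j$.

We shall show that a trajectory consists of *cycles* of the following kind. The rightward half starts at $-3$, may visit $0$, visits a nonempty subset of $\{1,2\}$, and ends at $3$. The leftward half has the mirrored description. For the rightward steps, up to $O(\varepsilon^2)$,

$$
\begin{gathered}
q_{-3,0}=1-0.001\varepsilon,\qquad q_{-3,l},\ q_{0l}=1+O(\varepsilon/W)\quad(l=1,2),\\
q_{12}=1-\varepsilon u_1,\qquad q_{j3}=-(1-\varepsilon u_j+\varepsilon b_+)\quad(j=1,2).
\end{gathered}\tag{4}
$$

Thus the direction is reversed exactly at $\pm3$. In one cycle $\log v$ changes by at most

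$$\varepsilon\big(8.002-10+O(1/W)\big)+O(\varepsilon^2+\eta_0)<-\varepsilon. \tag{5}$$

*First order form of the steps.* Adding a constant to all heights changes nothing, so we work modulo constant vectors. Let

$$H^+=(12,8,2,0,0,0,0),\qquad H^-=(0,0,0,0,2,8,12).$$

When $s=\pm1$, write $h/v=H^{\pm}+\varepsilon\xi$. This is consistent with the reversals, because $H^+-K^0_{\cdot,3}\equiv H^-$ and $H^--K^0_{-3,\cdot}\equiv H^+$.

We shall keep $\xi$ in a bounded set that depends only on $W$. On such a set the formulas below have errors $O_W(\varepsilon+\eta_0/\varepsilon)$. We make these smaller than $1/W$ and include them in the terms $O(1/W)$, whose constants are absolute. For small $\varepsilon$ the wells with $H_i^\pm>0$ are not admissible, and the selection among the others is decided by $\xi$.

Consider the rightward half. By (3), arrival at $l\in\{0,1,2\}$ subtracts $u_lK^0_{l,\cdot}$ from $\xi$. Multiplication of $v$ by $1+\varepsilon p$ subtracts $pH^+$. We attribute to well $0$ the factor $1+0.001\varepsilon$ that (4) gives on arrival. We attribute to well $j=1,2$ the factor $1+\varepsilon u_j$ that (4) gives on departure. The contributions to $\xi$ are then

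$$
\begin{array}{ll}
\text{well }0:&(W,W,W,0,-W,-W,-W)-0.001H^+,\\
\text{well }1:&(6,6,6,36,0,-27,-30),\\
\text{well }2:&(8,8,8,12,9,0,-4).
\end{array}\tag{6}
$$

Apart from $O(1/W)$, the only other contribution is the fixed vector

$$\omega_i^+=b_+H_i^+-(t_3-t_i)E_{i3},$$

which is added on arrival at $3$. The leftward half has the mirrored contributions, and it ends by adding $\omega_i^-=b_-H^-_i-(t_i-t_{-3})E_{-3,i}$.

The sum $\omega=\omega^++\omega^-$ can be prescribed arbitrarily modulo constants. Indeed, $\omega_{-3}-\omega_3=12(b_+-b_-)$, and the five free entries of $E$ adjust the other five components separately.

Introduce the coordinates

$$P=\xi_2-\xi_1,\qquad Q=\xi_3-\xi_2,\qquad A=\xi_0-\xi_3$$

and their mirror images $P',Q',A'$. During the rightward half we evaluate the primed coordinates on $\xi+\omega^+$. During the leftward half we evaluate the unprimed ones on $\xi-\omega^+$. With this convention the coordinates that decide the current selections are unshifted, and the whole of $\omega$ is added at the end of the cycle. Put

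$$Z=A+A'+4(P-Q)+4(P'-Q')-0.004A/W.$$

By (6), the increments are as follows, up to $O(1/W)$.

| visit | $P$ | $Q$ | $A$ | $P'$ | $Q'$ | $A'$ | $Z$ |
|---|---|---|---|---|---|---|---|
| $1$ | $-27$ | $-3$ | $66$ | $0$ | $0$ | $30$ | $0$ |
| $2$ | $-9$ | $-4$ | $16$ | $0$ | $0$ | $4$ | $0$ |
| $-1$ | $0$ | $0$ | $30$ | $-27$ | $-3$ | $66$ | $0$ |
| $-2$ | $0$ | $0$ | $4$ | $-9$ | $-4$ | $16$ | $0$ |
| $0$, rightward | $0$ | $0$ | $W$ | $-0.006$ | $-0.004$ | $0.012-W$ | $0$ |
| $0$, leftward | $-0.006$ | $-0.004$ | $0.012-W$ | $0$ | $0$ | $W$ | $0.008$ |

Choose $\omega$ so that it changes the six independent coordinates $(P,Q,P',Q',A,Z)$ by

$$(28,\ 5,\ 28,\ 5,\ -W/4,\ -0.001).$$

Let $\Omega$ correspond to a small neighbourhood of the point with coordinates $(10,2,10,2,W/2,W)$. The first selected well is then $1$.

We prove by induction that at the start of every cycle both $(P,Q)$ and $(P',Q')$ satisfy

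$$0.5<Q<5.5,\qquad -9<P<Q+18,\qquad (P>0.5\ \text{ or }\ Q<3.75), \tag{7}$$

and that $x=A/W$ and $z=Z/W$ satisfy

$$|x|<0.8,\qquad 0.5<z<1.2. \tag{8}$$

*The wells $1,2,3$.* For large $W$, the small entries of the table and all the errors together change $P$, $Q$ and the selection thresholds by less than $0.1$ in a cycle.

Since $Q>0.5$, well $3$ cannot be selected directly from $-3$ or $0$. After arrival at $1$, well $2$ is lower than well $1$, because $P<23.5<27$. After the visits $1,2$, well $3$ is lower than well $2$, because $Q<5.5<3+4$. If $2$ is selected without $1$, then $P\le0.1$. In that case $Q<3.75<4$, and again well $3$ becomes lower than well $2$. All the margins exceed $0.1$, so the current well is not admissible at $1$ or $2$.

There are three possibilities.

* Only $1$ is visited. Then $P\ge-0.1$ and $Q\le3.1$, and the increment of $(P,Q)$ over the cycle is $(1,2)$. The new values satisfy $2.4<Q\le5.2$ and $P\ge0.8$, and $P-Q$ has decreased.
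* Both $1$ and $2$ are visited. Then $P\ge-0.1$ and $Q\ge2.9$, and the increment is $(-8,-2)$. The new values satisfy $0.8\le Q<3.6$ and $P\ge-8.2$, and $P-Q$ has decreased.
* Only $2$ is visited. Then $P\le0.1$ and $Q<3.75$, and the increment is $(19,1)$. The new values satisfy $1.4<Q<4.85$ and $9.9<P\le19.2$.

In each case (7) is preserved. The same argument applies to $(P',Q')$.

*The well $0$.* Take $W$ so large that each error $O(1/W)$ in the following comparisons is below $0.01$. In the rightward half, well $0$ is visited only if $x\le0.01$, and it is skipped only if $x\ge-0.01$. Put $y=x+1$ if it is visited, and $y=x$ otherwise. Then $-0.01\le y\le1.01$. After a visit we have $y>0.2$, so well $0$ is no longer admissible.

At the beginning of the leftward half, $A'/W=z-y+O(1/W)$. Hence well $0$ is visited only if $y\ge z-0.01$, and it is skipped only if $y\le z+0.01$. After a visit we have $A'/W>0.4$, so again well $0$ is not admissible.

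Up to $0.01$, the next value of $x$ is $y-5/4$ after a leftward visit and $y-1/4$ otherwise. In both cases it lies in $(-0.8,0.8)$.

It remains to bound $z$. Up to $O(1/W)$, a cycle changes $Z$ by $0.007$ if it contains a leftward visit to $0$, and by $-0.001$ otherwise. If $z\ge1.1$, there is no such visit. Therefore $z$ stays below $1.2$.

Suppose next that $z\le0.6$ in four consecutive cycles, and that none of them contains a leftward visit to $0$. The four values of $y$ then lie in $[-0.01,0.61]$. Successive values differ by $-1/4$ or by $3/4$, up to $0.01$. A difference of $3/4$ does not fit in this interval, and neither do three differences of $-1/4$. So among any four consecutive cycles with $z\le0.6$ there is a leftward visit, and their total increment of $Z$ is positive. Consequently $Z$ never falls below $0.6W-1$.

This proves (7) and (8), and shows that the trajectory consists of cycles with bounded $\xi$. The bound on $\sum v_k$ follows from (5). ∎

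**3. Descent trajectories follow the recurrence.** Fix the data of Lemma 1. Let $e\in R^N$ be a unit vector, and let $g_{-3},\dots,g_3\in e^\perp$ have Gram matrix $\Gamma$. We consider lines

$$\ell(t)=te+b+t\sigma,\qquad b,\sigma\in e^\perp,$$

and measure the distance between two lines by $|b-\bar b|+|\sigma-\bar\sigma|$. For small $\theta>0$ and a locally Lipschitz function $f$, put

$$I_j=[t_j-\theta,t_j+\theta],\qquad h_j(\ell)=\min_{t\in I_j}f(\ell(t)).$$

Given $\mu>0$, we call $\ell$ *regular* if

(a) $|\sigma|\le\theta$;

(b) for each $j$, the function $f(X)-(g_j,X)$ is $\theta$-Lipschitz near every point of $\ell(I_j)$;

(c) $f(\ell(t))\ge\max_jh_j(\ell)+\mu$ for all $t\notin\bigcup_jI_j$.

A *run of accuracy* $\eta$ uses the formulas for $S^k$, $\beta_k$ and $X^{k+1}$ in (2), with any $G^k$ and $\alpha_k>0$ such that

$$|G^k+\nabla f(X^k)|\le\eta,\qquad f(X^{k+1})-m_k\le\eta\big(f(X^k)-m_k\big).$$

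Here $m_k=\inf_{\alpha>0}f(X^k+\alpha S^k)$. Accuracy $0$ means the algorithm (2), with ties broken arbitrarily.

**Lemma 2.** *There is $\theta\in(0,1/2)$ such that for all $r,\mu>0$ there is $D_*>0$, independent of $f$ and $N$, with the following property. Consider a run of accuracy $\eta\le\theta$ at whose iterates $f$ is differentiable. Suppose that $X^0=\ell_0(t)$ with $t<t_{-3}-1$, and that $S^0=D_0(e+\sigma_0)$ is parallel to $\ell_0$, with $0<D_0<D_*$. Suppose also that all lines within distance $r$ of $\ell_0$ are regular, and that*

$$h(\ell_0)\in q_{-3,1}D_0\,\Omega,\qquad \eta\big(f(X^0)-m_0\big)\le\theta D_0. \tag{9}$$

*Then every infimum $m_k$ is attained. The iterates are bounded and do not converge, and $|\nabla f(X^k)|\ge1/2$ for all $k\ge1$.*

*Proof.* The constants in this proof depend only on the data of Lemma 1. Let $\ell_k$ be the line through $X^k$ with direction $S^k=D_k(e+\sigma_k)$. Put $j_0=-3$, $s_0=1$ and $v_0=q_{-3,1}D_0$.

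We show inductively that $X^k\in\ell_k(I_{j_k})$ for some $j_k$ when $k\ge1$, and that

$$\big(j_k,\ s_k,\ v_k,\ h(\ell_k)\big),\qquad s_k=\operatorname{sign}D_k,\qquad v_k=\Gamma_{j_kj_k}/|D_k|\quad(k\ge1),$$

is a trajectory of (3). We also show that $\ell_k$ is within $O(v_k)$ of $\ell_{k-1}$, and that

$$\epsilon_k:=\eta\big(f(X^k)-m_k\big)/v_k\le\eta_0.$$

We may assume $\eta_0\le1$. For $k=0$ the last inequality follows from (9) when $\theta$ is small.

Write $j=j_k$. The search ray contains $\ell_k(I_i)$ for each eligible $i\ne j$, and it misses $\ell_k(I_i)$ for each ineligible $i$. Since $j$ is not admissible, (c) shows that $m_k$ is the least eligible height, and that it is attained.

For small $D_*$ we have $\eta_0v_k<\mu$. Hence $X^{k+1}=\ell_k(\tau)$ with $\tau\in I_l$ for an admissible $l$. By (b), $G^{k+1}=-g_l+O(\theta)$. Therefore

$$\beta_{k+1}=\frac{q_{jl}\Gamma_{ll}}{\Gamma_{jj}}+O(\theta)\quad(k\ge1),\qquad \beta_1=\frac{\Gamma_{11}+O(\theta)}{D_0^2},$$

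where the second formula uses $l=1$ and $D_*\le\theta$.

For small $D_*$ we also have $|\beta_{k+1}D_k|\ge1$. It follows that

$$D_{k+1}=\beta_{k+1}D_k+(G^{k+1},e)=\beta_{k+1}D_k\big(1+O(\theta)\big).$$

This gives the first two equations of (3), with $\zeta=O(\theta)$.

Both $\ell_k$ and $\ell_{k+1}$ pass through $X^{k+1}$. The formula for $S^{k+1}$ yields

$$\ell_{k+1}(t)-\ell_k(t)=(t-\tau)(\sigma_{k+1}-\sigma_k),\qquad \sigma_{k+1}-\sigma_k=-\frac{g_l+O(\theta)}{D_{k+1}}.$$

Thus the line moves by $O(v_{k+1})$. By Lemma 1 its total displacement is $O(v_0)$, which is less than $r$ for small $D_*$.

All lines between $\ell_k$ and $\ell_{k+1}$ are therefore regular. Applying (b) for each $t\in I_i$ and then minimizing over $t$, we obtain

$$h_i(\ell_{k+1})=h_i(\ell_k)-\frac{(t_i-t_l)\Gamma_{li}+O(\theta)}{D_{k+1}}.$$

This is the last equation of (3), with $\zeta_i=O(\theta)$.

Finally, $f(X^{k+1})\le m_k+v_k$, and all the old and new heights are within $O(v_k)$ of $m_k$. Hence $\epsilon_{k+1}=O(\eta)=O(\theta)$. For small $\theta$ all the errors are below $\eta_0$, which completes the induction.

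The conclusions follow because $|g_j|\ge1$ and both extreme wells are visited infinitely often. ∎

We next construct a function on $R^8$ for which the standard initial direction satisfies these hypotheses. Let $e=(1,\dots,1)/\sqrt8$, and choose the vectors $g_j$ in the seven-dimensional space $e^\perp$. Fix $t_*<t_{-3}-2$ and put $\kappa=31/192$. This value of $\kappa$ is needed only in Section 4.

Choose a smooth function $\varphi\ge0$ whose only zeros are the $t_j$, with $\varphi''(t_j)>0$, and such that

$$\varphi'(t)=t_*-t\ \text{ near }t_*,\qquad \varphi'(t)=\kappa t^3/8\ \text{ for large }|t|.$$

Choose a smooth map $\gamma_\perp:R\to e^\perp$, supported in $\bigcup_j I_j$, with $\gamma_\perp(t_j)=g_j$. Put $\gamma=\varphi'e+\gamma_\perp$ and define

$$F(y)=\sum_{i=1}^8F_i(y_i),\qquad F_i'(\tau)=\gamma_i(\sqrt8\,\tau). \tag{10}$$

The additive constant is chosen so that $F(te)=\varphi(t)$. Then $\nabla F(t_je)=g_j$, $\nabla F(t_*e)=0$ and $\nabla^2F(t_*e)=-I$. Moreover,

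$$F_i'(\tau)=\kappa\tau^3+B_i(\tau), \tag{11}$$

where $B_i$ is smooth and has compact support. Fix a closed ball $\mathcal B$, centred at the origin, outside which $F\ge3$ and whose interior contains $t_*e$ and all the sets $I_je$.

**Lemma 3.** *There exist $\mu,\eta_1>0$ and a compact set $\mathcal L$ of lines in $R^8$ with the following property. Let $\widetilde F\in C^1(R^8)$ satisfy $\|\widetilde F-F\|_{C^1(\mathcal B)}\le\eta_1$, and let $\widetilde F\ge1$ outside $\mathcal B$. Then every line of $\mathcal L$ satisfies (a)–(c) for $\widetilde F$, with the same intervals $I_j$ and the stronger bounds $\theta/2$, $\theta/2$, $2\mu$. For every sufficiently small $D>0$ there are $\ell\in\mathcal L$, with slope $\sigma$, and $y^0=\ell(t)$, with $t<t_{-3}-1$, such that*

$$-\nabla\widetilde F(y^0)=D(e+\sigma),\qquad h(\ell)\in q_{-3,1}D\,\Omega,$$

*where the heights are those of $\widetilde F$.*

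*Proof.* Take $\mu<1/4$ such that $\varphi\ge4\mu$ outside $\bigcup_jI_j$. For lines close to the axis $Re$ and for small $\eta_1$, the heights are at most $\mu$, while $\widetilde F\ge3\mu$ on the rest of the line. Together with the continuity of $\nabla F$, this gives the first assertion for a small closed neighbourhood $\mathcal L$ of the axis.

Let $\ell_{y,\sigma}$ be the line through $y$ with slope $\sigma$. Consider the map

$$\Phi(y,\sigma)=\big(\nabla F(y),\ h^F(\ell_{y,\sigma})\big)\in R^8\times R^7.$$

Since $\varphi''(t_j)>0$, it is smooth near $(t_*e,0)$, and it vanishes at that point. Its derivative there is block triangular. The diagonal blocks are $-I$ and the map $\sigma\mapsto\big((t_j-t_*)(g_j,\sigma)\big)_j$. Both are invertible, so $\Phi$ is a local diffeomorphism.

Fix $h^0\in\Omega$. On a small closed neighbourhood of $(t_*e,0)$, the continuous map

$$\big(\nabla\widetilde F(y)+D(e+\sigma),\ \ h^{\widetilde F}(\ell_{y,\sigma})-q_{-3,1}Dh^0\big)$$

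differs from $\Phi$ by $O(\eta_1+D)$. By Brouwer's theorem it has a zero there when $\eta_1$ and $D$ are small. ∎

**Theorem 1.** *For every $N\ge8$ there exist a closed ball $\mathcal B_N\subset R^N$, a nonempty open set $U\subset R^N$, a number $\eta>0$ and a polynomial $f_0$ with the following properties. The leading form of $f_0$ is positive definite, and $f_0\ge2$ outside $\mathcal B_N$. If $f\in C^1(R^N)$ satisfies*

$$\|f-f_0\|_{C^1(\mathcal B_N)}<\eta,\qquad f\ge1\ \text{ outside }\mathcal B_N,$$

*then every run of accuracy $\eta$ with $X^0\in U$ is bounded, does not converge, and has $|\nabla f(X^k)|\ge1/2$ for all $k\ge1$.*

*Proof.* Let $f_1(y,z)=F(y)+|z|^2$ on $R^8\times R^{N-8}$. Take a ball $\mathcal B_N\supset\mathcal B\times\{0\}$, with centre $0$ and radius $R_0$, outside which $f_1\ge3$.

By the margins in Lemma 3 there is $r>0$ such that all lines within $2r$ of $\mathcal L$ are regular for $f$. This holds for every $f$ that is sufficiently close to $f_1$ in $C^1(\mathcal B_N)$ and is at least $1$ outside $\mathcal B_N$.

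Fix a small $D<D_*$, and take $y^0$ from Lemma 3 with $\widetilde F=F$. The quantities $D_0$, $\ell_0$ and $h(\ell_0)$ depend continuously on $X^0$, $G^0$ and $f$, and $\Omega$ is open. Hence the hypotheses of Lemma 2 hold when $X^0$ is near $(y^0,0)$, $f$ is near $f_1$, and $\eta$ is small.

It remains to find a polynomial in this neighbourhood of $f_1$. Approximate $f_1$ by a polynomial in the $C^1$ norm on $|X|\le3R_0$, and add $(|X|/2R_0)^{2p}$. For large $p$ the added term is $C^1$-small on $\mathcal B_N$ and dominates for $|X|\ge3R_0$. The sum is the required $f_0$. ∎

COROLLARY. For every $N\ge8$ there are an integer $d$ and a nonempty open set of coercive polynomials of degree $d$ in $N$ variables on which (2) fails to approach a stationary point from every point of a fixed ball.

Indeed, the hypotheses of Theorem 1 persist under small changes of the coefficients of $f_0$.

The theorem would be false if the line search stopped at the first local minimizer. In that case $f$ decreases monotonically along each step. If the step lengths did not tend to zero, $f$ would be constant on a limiting segment, which is impossible for a coercive polynomial. When the step lengths do tend to zero, $\liminf|\nabla f(X^k)|=0$ (Powell, 1977). So on the polynomials of the corollary the local line search succeeds where the global one fails.

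**4. Nonconvergence for *STRESS*.** First we recall why (2) is well defined for (1) (Žilinskas, 1996, Theorem 1). Consider a line through a configuration of distinct points. Along it, each distance is either positive and smooth or of the form $c|t-\bar t|$ with $c>0$. A coincidence of points therefore produces a concave corner of $f$, which is not a local minimum. Hence, if $X^0$ consists of distinct points, so does every iterate.

We now realize (10) approximately by eight points moving among many others.

*The data.* Let $\rho(a)=\frac{15}{16}(1-a^2)^2$ on $[-1,1]$ and $\rho=0$ elsewhere. This is a probability density. For small $\lambda>0$ define $c:[-1,1]\to R^8$ by

$$c_i(a)=\tfrac4{15}\lambda^2B_i'(a/\lambda),$$

with $B_i$ as in (11). Let $e_i$ denote the coordinate vectors. In $R\times R^8$ consider the curve $p(a)=(a,c(a))$ and the eight points $p_i=(0,\frac8{15}e_i)$. Put

$$\delta(a,b)=|p(a)-p(b)|,\qquad \delta_i(a)=|p(a)-p_i|,$$
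$$x(a)=\int\delta(a,b)\operatorname{sign}(a-b)\rho(b)\,db.$$

By antisymmetry, $\int x\rho\,da=0$. We have $c=O(\lambda^2)$ and $c'=O(\lambda)$. So for small $\lambda$,

$$\tfrac12\le\frac{\partial}{\partial a}\big(\delta(a,b)\operatorname{sign}(a-b)\big)\le2\qquad(a\ne b). \tag{12}$$

Also,

$$0\le\delta(a,b)-|a-b|\le C\min\big(\lambda^2|a-b|,\ \lambda^4/|a-b|\big).$$

Integration gives $x(a)=a+O(\lambda^4\log(1/\lambda))$.

For $y\in R^m$ define

$$\psi_i(y)=\int\big(|y-x(a)e_1|-\delta_i(a)\big)^2\rho(a)\,da.$$

The distribution of $x(a)$ has no atoms, so $\psi_i\in C^1(R^m)$. On the first coordinate axis its gradient is parallel to that axis, with component

$$\psi_i'(y)=2y-2\int\delta_i(a)\operatorname{sign}(y-x(a))\rho(a)\,da.$$

Let $\psi_0$ be the corresponding function on the axis when $c=0$. It is even, and $\psi_0''=2$ outside $[-1,1]$. Inside that interval,

$$\psi_0''(y)=2-2(1-y^2)^2\sqrt{1+\tfrac{225}{64}y^2}=\tfrac{31}{64}y^2+O(y^4).$$

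This expression is nonnegative, since $(1-y^2)^4(1+\frac{225}{64}y^2)\le\exp(-\frac{31}{64}y^2)$. Thus $\psi_0'$ is nondecreasing, and $\psi_0'(y)=\kappa y^3+O(y^5)$.

On the support of $c$ we have $a=O(\lambda)$. Consequently

$$\delta_i(a)=\sqrt{a^2+(8/15)^2}-c_i(a)+O(\lambda^4).$$

Substitution gives, uniformly in $\tau\in R$,

$$\lambda^{-3}\psi_i'(\lambda\tau)=\lambda^{-3}\psi_0'(\lambda\tau)+B_i(\tau)+O\big(\lambda\log(1/\lambda)\big). \tag{13}$$

Define a function on $(R^m)^8$ by

$$\Psi(y_1,\dots,y_8)=F(0)+\lambda^{-4}\sum_{i=1}^8\big(\psi_i(\lambda y_i)-\psi_i(0)\big).$$

Let $\widetilde F$ be its restriction to the copy of $R^8$ in which all $y_i$ lie on the first axis. By (11) and (13), $\widetilde F\to F$ in $C^1$ on compact sets as $\lambda\to0$.

Since $\psi_0'$ is nondecreasing, each summand of $\widetilde F$ increases with $|\tau|$ outside an interval that does not depend on small $\lambda$. Projecting onto a large cube containing $\mathcal B$, we conclude that $\widetilde F\ge1$ outside $\mathcal B$ for small $\lambda$.

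Fix $\lambda$ so that Lemma 3 applies to $\widetilde F$. From now on constants may depend on $\lambda$ and $m$. Note that $\Psi$ grows quadratically, and that $\nabla\Psi=\nabla\widetilde F$ at the points of $R^8$.

*Passage to finitely many objects.* Choose $a_1<\dots<a_M$ with $\int_{-1}^{a_\nu}\rho=(\nu-\frac12)/M$. The objects are the $n=M+8$ distinct points $p(a_\nu)$ and $p_i$ of $R^9$. The dissimilarities are their Euclidean distances, and all weights equal $1$. Put

$$\bar x_\nu=\frac1M\sum_{\nu'}\delta(a_\nu,a_{\nu'})\operatorname{sign}(\nu-\nu').$$

Then $\sum_\nu\bar x_\nu=0$, so the configuration $(\bar x_\nu e_1)$ is exactly stationary for the *STRESS* of the first $M$ objects alone. Moreover $\bar x_\nu=x(a_\nu)+O(1/M)$, and (12) gives

$$\delta(a_\nu,a_{\nu'})\le4|\bar x_\nu-\bar x_{\nu'}|. \tag{14}$$

Place the first $M$ objects at $\bar x_\nu e_1+\lambda z_\nu$ and the last eight at $\lambda y_i$. In these variables let $\hat f(y,z)=f/(M\lambda^4)+\text{const}$, with $\hat f(0,0)=\Psi(0)$. The algorithm (2) is invariant under these translations and scalings.

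We claim that at every configuration of distinct points

$$\big|\nabla\hat f(y,z)-(\nabla\Psi(y),0)\big|\le C|z|+CM^{-1/4}(1+|y|), \tag{15}$$

with $C$ independent of $M$. Write $u(w)=w/|w|$. A pair with difference vector $w$ and dissimilarity $\delta$ contributes $\pm2(w-\delta u(w))$ to the gradient of $f$. We use the inequality

$$|u(w+\Delta)-u(w)|\le2|\Delta|/|w| \tag{16}$$

and consider the three kinds of pairs.

*Pairs among the first $M$ objects.* Their total contribution vanishes at $z=0$. By (14) and (16), their contribution to $\nabla_{z_\nu}\hat f$ is at most $CM^{-1}\sum_{\nu'}|z_\nu-z_{\nu'}|$. The Euclidean norm of these bounds over all $\nu$ is at most $2C|z|$.

*Pairs among the last eight objects.* These contribute $O((1+|y|)/M)$.

*Mixed pairs.* Their contribution to $\nabla_{z_\nu}\hat f$ is $O((1+|y|+|z_\nu|)/M)$. Its norm over all $\nu$ is $O((1+|y|)/\sqrt M+|z|/M)$.

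Their contribution to $\nabla_{y_i}\hat f$ is an average over $\nu$. In this average, replace the positions $\bar x_\nu e_1+\lambda z_\nu$ by $x(a_\nu)e_1$. The mean displacement is $O(1/M+|z|/\sqrt M)$. Only a fraction $O(M^{-1/4})$ of the points $x(a_\nu)e_1$ lies within $M^{-1/4}$ of $\lambda y_i$, and (16) applies to all the others. So the replacement costs $O(M^{-1/4}(1+|z|))$.

The resulting average differs from $\nabla_{y_i}\Psi$ by $O(1/M)$, because the integrand has bounded variation in $a$, uniformly in $y_i$. This proves (15).

The function $\hat f-\Psi$ is locally Lipschitz, and (15) holds almost everywhere. Hence (15) bounds its local Lipschitz constants everywhere. Integrating first in $y$ and then in $z$, we obtain

$$|\hat f(y,z)-\Psi(y)|\le C|z|^2+CM^{-1/4}(1+|y|+|z|)^2. \tag{17}$$

*Regularity of nearby lines.* Regard $\mathcal L$ as a set of lines in the full space. On a line within distance $2r$ of $\mathcal L$ we have $|z|\le2r(1+|t|)$ and $|y|\ge|t|$.

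Let $r$ be small and $M$ large. By (17) and the quadratic growth of $\Psi$, we have $\hat f\ge1$ on these lines outside a fixed bounded interval of $t$. On that interval we use (15), (17), the continuity of $\nabla\Psi$ and the margins in Lemma 3. It follows that there is $r>0$, *independent of $M$*, such that all these lines are regular for $\hat f$ when $M$ is large.

*The initial configuration.* With this $r$, fix a small $D<D_*$, and take $y^0$ and $\ell$ from Lemma 3. Let $X^0$ be a configuration of distinct points near $(y^0,0)$.

By (15) and (17), the quantities $D_0$, $\ell_0$ and $h(\ell_0)$ for $\hat f$ approach $D$, $\ell$ and $h^{\widetilde F}(\ell)$ as $M\to\infty$ and $|X^0-(y^0,0)|\to0$. Since $\Omega$ is open, Lemma 2 applies with $\eta=0$ for all large $M$ and all such $X^0$ in a small ball.

*Perturbation of the data.* Fix such an $M$. A change of the weights and dissimilarities of size $\Delta\le1$ changes $\nabla\hat f$ by at most $C_M\Delta(1+|y|+|z|)$. For small $\Delta$, the estimates (15) and (17) therefore remain valid with $2C$ in place of $C$. We may use these larger constants from the beginning, so the argument covers an open set of data.

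Finally, fixing the first object means setting $z_1=0$ and deleting the corresponding components of the gradient. This preserves all the estimates, and a translation puts that object at the origin. We have proved the following theorem.

**Theorem 2.** *For every $m\ge1$ and every sufficiently large $n$ there exist a nonempty open set $\mathcal D$ of positive weights and dissimilarities, a nonempty open set $U$ of configurations of $n$ distinct points in $R^m$, and a number $c>0$, with the following properties.*

1. *For all data in $\mathcal D$, all $X^0\in U$ and every choice among tied line minimizers, the algorithm (2) applied to STRESS generates an infinite bounded sequence of points of differentiability. This sequence does not converge, and $|\nabla f(X^k)|\ge c$ for all $k\ge1$.*
2. *The set $\mathcal D$ contains a problem with unit weights whose dissimilarities are the distances between $n$ points of $R^9$.*

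*The same holds for the regularized problem with $x_1=0$.*
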